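\documentclass[11pt]{article}

\usepackage[a4paper,margin=3.2cm]{geometry}
\usepackage{mathtools,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage{hyperref}
\setitemize{label=\scriptsize{$\blacksquare$},topsep=0.2em,itemsep=0em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Go}{\mathbf G}
\newcommand{\Lo}{\mathbf L}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\So}{\mathbf S}
\newcommand{\To}{\mathbf T}
\newcommand{\nun}{{\bm\Phi}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\al}{\alpha}
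\newcommand{\la}{\lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\title{Regularization by Null Space Networks:\\
A Direct Proof of Convergence and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Schwab, Antholzer and Haltmeier proved that a classical regularization
method followed by a null space network is again a regularization method,
and that H\"older rates hold on the transformed source sets. The existing
proofs of the rates import an error estimate for the first step from
classical regularization theory. In this note we prove the rates in a few
lines, with an explicit constant and without quoting any result of that
theory. One operator norm inequality takes the place of the classical
stability analysis. We also give complete proofs of convergence, for which
continuity of the network suffices, and of the variants with an approximate
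null space projection.
\end{abstract}

\section{Introduction}

Let $\Ao\colon X\to Y$ be a bounded linear operator between Hilbert spaces.
This note concerns the problem
\begin{equation}\label{eq:ip}
 \text{Recover $x\in X$ from}\quad y^\delta=\Ao x+\xi,
 \qquad \norm{\xi}\le\delta .
\end{equation}
If $\Ao$ has a kernel, even exact data do not determine $x$. If its range
is not closed, small data errors can cause large errors in the solution.
A reconstruction method therefore has to select one solution and to
approximate it stably.

\subsection{Regularization methods}

Classical methods select the least squares solution of minimal norm,
$\Ao^+y$, and approximate it by continuous maps $\Bo_\al\colon Y\to X$.
The main examples are the filter methods
$\Bo_\al=g_\al(\Ao^*\Ao)\Ao^*$. For suitable filters and parameter choices
their error is $\mathcal O(\delta^{2\mu/(2\mu+1)})$ for solutions in the
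range of $(\Ao^*\Ao)^\mu$.

In the standard reference \cite[Section~4.1]{EHN}, this rate is assembled
from a stability theorem and an approximation theorem. The stability
theorem passes through the data space. It uses the intertwining relation
$g_\al(\Ao^*\Ao)\Ao^*=\Ao^*g_\al(\Ao\Ao^*)$, first bounds
$\Ao\Bo_\al\xi$, and deduces from this a bound for $\Bo_\al\xi$.

\subsection{Regularization by null space networks}

Schwab, Antholzer and Haltmeier \cite{SAH} change the selected solution by
a learned map $\nun\colon X\to\ker(\Ao)$, and reconstruct with
\begin{equation}\label{eq:two}
 \Ro_\al=\Lo\circ\Bo_\al,\qquad \Lo=\Id_X+\nun .
\end{equation}
Their main result has two parts. For Lipschitz continuous $\nun$, the maps
$\Ro_\al$ regularize $\Lo\circ\Ao^+$ \cite[Theorem~2.4]{SAH}. For filter
methods, the above rate holds on the image of the classical source set
under $\Lo$ \cite[Theorem~2.8]{SAH}. To prove the second part they project
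the source set and the method onto $\ker(\Ao)^\perp$, quote order
optimality from \cite{EHN}, and return by the Lipschitz estimate for $\Lo$.

The recent account of Haltmeier and Hwang \cite[Theorems~17 and~18]{HH}
follows the same route. A second derivation of the rates, based on distance
functions and on filter estimates from \cite{EHN}, is given in
\cite[Theorems~3.6 and~4.1]{RegNets}. There are extensions to Banach spaces
\cite{HN}, to nonlinear forward operators \cite{BHHS} and to data-proximal
networks \cite{FGH}. The rate theorems \cite[Theorem~3.4]{BHHS} and
\cite[Theorem~3.11]{FGH} take a rate for the first step as a hypothesis.

\subsection{Proposed proof and main results}

We prove both parts of the main result of \cite{SAH} at full strength
(Theorems~\ref{thm:conv} and~\ref{thm:rates}). The proof of the rates rests
on the fact that every bounded linear operator $\Go$ on $X$ satisfies
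\begin{equation}\label{eq:key}
 \norm{\Go\Ao^*}^2=\norm{\Go\Ao^*\Ao\Go^*}
 \le\norm{\Go\Ao^*\Ao}\,\norm{\Go} .
\end{equation}
Here we used $\norm{\So}^2=\norm{\So\So^*}$ for $\So=\Go\Ao^*$, and
$\norm{\Go^*}=\norm{\Go}$. For $\Go=g_\al(\Ao^*\Ao)$, the two factors on
the right are exactly what the hypotheses on the filter control. Compared
with the proof in \cite{SAH,HH} together with the results it quotes, the
following steps disappear:
\begin{itemize}
\item the functional calculus of $\Ao\Ao^*$ and the intertwining relation;
\item the auxiliary estimate in the data space;
\item the reduction to $\ker(\Ao)^\perp$, and with it every use of $\Ao^+$
      or of a projection.
\end{itemize}
What remains is one chain of two inequalities, followed by the
substitution of the parameter choice.

Our claim of simplification concerns the rates theorem, counted with its
prerequisites, and the tools themselves are not new. The Lipschitz step is
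that of \cite{SAH}. The splitting into data error and approximation error,
and the resulting bounds, are classical \cite{EHN}. Computing an operator
norm through $\So\So^*$ is a standard device. For the convergence theorem
we do not improve on the shortest known argument, namely that continuous
maps preserve limits. It is pointed out in \cite[Section~2.3]{FGH}, and we
only write it out.

\subsection{Outline}

Section~\ref{sec:theory} contains the definitions and the proofs of the two
main theorems. Section~\ref{sec:deep}, on which these proofs do not depend,
treats approximate projections and recovers
\cite[Theorems~3.3 and~3.4]{SAH}. Section~\ref{sec:conclusion} gives a
summary.

\section{A direct analysis of $\M$-regularization}\label{sec:theory}

In this section $\nun\colon X\to\ker(\Ao)$ is continuous, and
\[
 \Lo\coloneqq\Id_X+\nun,\qquad
 \M\coloneqq\Lo(\ker(\Ao)^\perp),\qquad
 \To\coloneqq\Ao^*\Ao .
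\]
In particular $\Ao\circ\Lo=\Ao$.

\subsection{$\M$-regularization methods}

For $y\in\dom(\Ao^+)=\ran(\Ao)\oplus\ran(\Ao)^\perp$, the element $\Ao^+y$
is the unique solution of $\To z=\Ao^*y$ in $\ker(\Ao)^\perp$. Following
\cite{SAH}, we call $\Ao^\M\coloneqq\Lo\circ\Ao^+$ the $\M$-generalized
inverse.

\begin{definition}[$\M$-regularization method \cite{SAH}]\label{def:reg}
Continuous maps $\Ro_\al\colon Y\to X$, $\al>0$, and a parameter choice
$\al^\star\colon(0,\infty)\times Y\to(0,\infty)$ form an
$\M$-regularization method if, for each $y\in\dom(\Ao^+)$,
\begin{itemize}
\item $\al^\star(\delta,y^\delta)\to0$,
\item $\Ro_{\al^\star(\delta,y^\delta)}(y^\delta)\to\Ao^\M y$
\end{itemize}
as $\delta\to0$, uniformly over all $y^\delta$ with
$\norm{y^\delta-y}\le\delta$. For $\nun=0$ we speak of a classical
regularization method.
\end{definition}

The quantifier in \cite[Definition~2.3]{SAH} is printed as $y\in Y$. We
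read it as $y\in\dom(\Ao^+)$, the set on which $\Ao^\M$ is defined.

\subsection{Convergence analysis}

The next statement is \cite[Theorem~2.4]{SAH}, with continuity of $\nun$
in place of Lipschitz continuity.

\begin{theorem}\label{thm:conv}
If $((\Bo_\al)_{\al>0},\al^\star)$ is a classical regularization method,
then $((\Lo\circ\Bo_\al)_{\al>0},\al^\star)$ is an $\M$-regularization
method.
\end{theorem}

\begin{proof}
The maps $\Lo\circ\Bo_\al$ are continuous and $\al^\star$ is unchanged.
Let $y\in\dom(\Ao^+)$ and let $U$ be a neighborhood of $\Lo(\Ao^+y)$. Then
$\Lo^{-1}(U)$ is a neighborhood of $\Ao^+y$. For all small $\delta$ it
therefore contains every $\Bo_{\al^\star(\delta,y^\delta)}(y^\delta)$ with
$\norm{y^\delta-y}\le\delta$.
\end{proof}

\subsection{Convergence rates}

The operators $g_\al(\To)$ and $\To^\mu$ in the rates theorem are defined
by the functional calculus of $\To$, and we use only its basic properties
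(see \cite[Theorem~VII.2]{RS} or \cite[Section~2.3]{EHN}). On bounded Borel
functions $f\colon[0,\norm{\To}]\to\R$, the map $f\mapsto f(\To)$ is linear
and multiplicative, has self-adjoint values, sends $1$ to $\Id_X$ and
$\la$ to $\To$, and satisfies
\begin{equation}\label{eq:calc}
 \norm{f(\To)}\le\sup\{\abs{f(\la)}\mid 0\le\la\le\norm{\To}\}.
\end{equation}

\begin{definition}\label{def:filter}
Let $\mu>0$. Bounded Borel functions $g_\al\colon[0,\norm{\To}]\to\R$,
$\al>0$, form a filter of order $\mu$ if there are $\al_0,C,c_1,c_2>0$ such
that, for $0<\al<\al_0$ and $0\le\la\le\norm{\To}$,
\begin{enumerate}[label=(F\arabic*),topsep=0.2em,itemsep=0em,leftmargin=3em]
\item\label{F1} $\abs{\la g_\al(\la)}\le C$;
\item\label{F2} $\abs{g_\al(\la)}\le c_2/\al$;
\item\label{F3} $\la^\mu\abs{1-\la g_\al(\la)}\le c_1\al^\mu$.
\end{enumerate}
\end{definition}

Every filter admitted in \cite[Theorem~2.8]{SAH} is of this kind.
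Condition \ref{F1} belongs to the definition of a regularizing filter used
there, and \ref{F2}, \ref{F3} are the two additional hypotheses of that
theorem. The parameter choice is also the same. For a fixed $\rho>0$ we
require $\al^\star\asymp(\delta/\rho)^{2/(2\mu+1)}$ as $\delta\to0$, that
is, with some $d_1,d_2,\delta_0>0$,
\begin{equation}\label{eq:choice}
 d_1(\delta/\rho)^{\frac{2}{2\mu+1}}\le\al^\star(\delta,y^\delta)
 \le d_2(\delta/\rho)^{\frac{2}{2\mu+1}}<\al_0
 \qquad\text{for }0<\delta\le\delta_0 .
\end{equation}
The last inequality can always be arranged by decreasing $\delta_0$.

\begin{theorem}\label{thm:rates}
Let $\Lo$ be Lipschitz continuous with constant $\ell$, let
$(g_\al)_{\al>0}$ be a filter of order $\mu$, and let $\al^\star$ satisfy
\eqref{eq:choice}. Set $\Ro_\al\coloneqq\Lo\circ g_\al(\To)\Ao^*$. If
$x=\Lo(\To^\mu w)$ with $w\in X$, $0<\delta\le\delta_0$ and
$\norm{\Ao x-y^\delta}\le\delta$, then
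\begin{equation}\label{eq:rates}
 \norm{\Ro_{\al^\star(\delta,y^\delta)}(y^\delta)-x}
 \le\ell\left(\sqrt{\frac{Cc_2}{d_1}}+c_1d_2^\mu\,\frac{\norm w}{\rho}\right)
 \delta^{\frac{2\mu}{2\mu+1}}\rho^{\frac1{2\mu+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Put $\al=\al^\star(\delta,y^\delta)$ and $\Go=g_\al(\To)$. Since
$\Ao\circ\Lo=\Ao$, we have $y^\delta=\Ao\To^\mu w+\xi$ with
$\norm\xi\le\delta$. Hence
\begin{align*}
 \norm{\Lo(\Go\Ao^*y^\delta)-\Lo(\To^\mu w)}
 &\le\ell\,\norm{\Go\Ao^*\xi-(\Id_X-\Go\To)\To^\mu w}\\
 &\le\ell\left(\delta\sqrt{\norm{\Go\To}\,\norm{\Go}}
      +\norm{(\Id_X-\Go\To)\To^\mu}\,\norm w\right),
\end{align*}
where the second step uses \eqref{eq:key}. By \eqref{eq:calc} and
\ref{F1}--\ref{F3}, the three operator norms are at most $C$, $c_2/\al$ and
$c_1\al^\mu$, in this order. Inserting the lower bound for $\al$ from
\eqref{eq:choice} in the first summand and the upper bound in the second
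gives \eqref{eq:rates}.
\end{proof}

Estimate \eqref{eq:rates} contains both assertions of
\cite[Theorem~2.8]{SAH}. On the source set
$\M_{\mu,\rho,\nun}=\{\Lo(\To^\mu w)\mid\norm w\le\rho\}$, the worst case
error is at most
\[
 c\,\delta^{\frac{2\mu}{2\mu+1}}\rho^{\frac1{2\mu+1}}
 \qquad\text{with}\qquad
 c=\ell\bigl(\sqrt{Cc_2/d_1}+c_1d_2^\mu\bigr).
\]
For each $x\in\ran(\Lo\circ\To^\mu)$, the same parameter choice gives the
rate $\mathcal O(\delta^{2\mu/(2\mu+1)})$. Note also that the proof applies
to any bounded operators $\Go=\Go_\al$ that obey the three norm bounds.
They need not be self-adjoint or commute with $\To$.

The estimates above also show that the method converges without a source
condition, so that this fact need not be quoted from \cite{EHN} either.

\begin{corollary}\label{cor:reg}
Let $(g_\al)_{\al>0}$ be a filter of order $\mu$ and let $\al^\star$
satisfy \eqref{eq:choice}. Then
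$((\Lo\circ g_\al(\To)\Ao^*)_{\al>0},\al^\star)$ is an $\M$-regularization
method.
\end{corollary}

\begin{proof}
Since $\norm{\To^{\nu/2}v}^2=\langle\To^\nu v,v\rangle$, the kernel of
$\To^\nu$ does not change when $\nu>0$ is halved. It also increases with
$\nu$, and so it always equals $\ker(\To)=\ker(\Ao)$. Thus $\ran(\To^\mu)$
is dense in $\ker(\Ao)^\perp$. The operators $\Id_X-g_\al(\To)\To$ have norm
at most $1+C$ for $\al<\al_0$, and they tend to zero pointwise on
$\ran(\To^\mu)$ by \ref{F3}. Therefore
\begin{equation}\label{eq:strong}
 (\Id_X-g_\al(\To)\To)z\to0\quad\text{as }\al\to0,
 \qquad\text{for all }z\in\ker(\Ao)^\perp .
\end{equation}
Now let $z=\Ao^+y$, $\norm{y^\delta-y}\le\delta\le\delta_0$ and
$\al=\al^\star(\delta,y^\delta)$. From $\Ao^*y=\To z$ and \eqref{eq:key} we
obtain
\[
 \norm{g_\al(\To)\Ao^*y^\delta-z}
 \le\delta\sqrt{Cc_2/\al}+\norm{(\Id_X-g_\al(\To)\To)z}.
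\]
By \eqref{eq:choice} and \eqref{eq:strong}, both $\al$ and the right-hand
side tend to zero uniformly in $y^\delta$. Apply Theorem~\ref{thm:conv}.
\end{proof}

\section{Null space learning with approximate projections}\label{sec:deep}

In this section $\Po$ is the orthogonal projection onto $\ker(\Ao)$.

\subsection{Null space networks}

A null space network in the sense of \cite{SAH} is a map
$\Lo=\Id_X+\Po\No$, where $\No\colon X\to X$ is a finite composition of
continuous affine maps and continuous activations. Neither the layers nor
the training play a role below, so we allow any continuous $\No$.
Section~\ref{sec:theory} applies with $\nun=\Po\No$.

When $\Po$ is replaced by bounded linear operators $\Qo_\al$ on $X$, the
reconstruction becomes
\begin{equation}\label{eq:RQ}
 \Ro_\al=(\Id_X+\Qo_\al\No)\circ\Bo_\al .
\end{equation}
For $u=\Bo_\al(y^\delta)$ and any $z\in X$, its error splits as
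\begin{equation}\label{eq:split}
 \Ro_\al(y^\delta)-\Lo(z)
 =(u-z)+\Qo_\al\bigl(\No(u)-\No(z)\bigr)+(\Qo_\al-\Po)\No(z).
\end{equation}
Thus $\Qo_\al-\Po$ has to be small only on the single vector $\No(z)$.
Pointwise approximation conditions of this kind are also used in
\cite{RegNets,BHHS}.

\subsection{Convergence and convergence rates}

\begin{theorem}\label{thm:convQ}
Let $((\Bo_\al)_{\al>0},\al^\star)$ be a classical regularization method.
Assume that $\norm{\Qo_\al}=\mathcal O(1)$ and $\Qo_\al v\to\Po v$ for
every $v\in X$ as $\al\to0$. Then \eqref{eq:RQ} and $\al^\star$ form an
$\M$-regularization method.
\end{theorem}

\begin{proof}
Each $\Ro_\al$ is continuous. In \eqref{eq:split} take $z=\Ao^+y$ and
$\al=\al^\star(\delta,y^\delta)$. As $\delta\to0$, we have $u\to z$ and
$\al\to0$ uniformly over $\norm{y^\delta-y}\le\delta$. By the continuity of
$\No$ at $z$ and the assumptions on $\Qo_\al$, all three terms tend to zero
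uniformly.
\end{proof}

\begin{theorem}\label{thm:ratesQ}
Let $\No$ be Lipschitz continuous, let $\Bo_\al=g_\al(\To)\Ao^*$ with a
filter of order $\mu$, and let $\al^\star$ satisfy \eqref{eq:choice}. Let
$x=\Lo(z)$ with $z\in\ran(\To^\mu)$, let $\norm{\Ao x-y^\delta}\le\delta$,
and write $\al=\al^\star(\delta,y^\delta)$. If
\[
 \norm{\Qo_\al}=\mathcal O(1)\quad\text{and}\quad
 \norm{(\Qo_\al-\Po)\No(z)}=\mathcal O(\delta^{\frac{2\mu}{2\mu+1}})
 \qquad\text{as }\delta\to0,
\]
then the reconstruction \eqref{eq:RQ} satisfies
$\norm{\Ro_\al(y^\delta)-x}=\mathcal O(\delta^{\frac{2\mu}{2\mu+1}})$.
\end{theorem}

\begin{proof}
Since $\Ao x=\Ao z$, Theorem~\ref{thm:rates} with $\nun=0$ gives
$\norm{u-z}=\mathcal O(\delta^{2\mu/(2\mu+1)})$. The second term in
\eqref{eq:split} is $\mathcal O(\norm{u-z})$, and the third has the
required order by assumption.
\end{proof}

In \cite[Theorems~3.3 and~3.4]{SAH} it is assumed that
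$\norm{\Qo_\al-\Po}$ tends to zero, respectively is
$\mathcal O(\delta^{2\mu/(2\mu+1)})$. These conditions imply ours. The
weaker condition in Theorem~\ref{thm:convQ} matters for the natural choice
$\Qo_\al=\Id_X-\Bo_\al\Ao$, with $\Bo_\al$ given by a filter of order
$\mu$. By \ref{F1} and \eqref{eq:strong}, this choice always satisfies it.
In contrast, if $q=\norm{\Qo_\al-\Po}<1$ for one $\al$, then
$(1-q)\norm z\le\norm{\Bo_\al}\,\norm{\Ao z}$ on $\ker(\Ao)^\perp$, which
forces $\ran(\Ao)$ to be closed.

Lipschitz continuity of the network is a tacit assumption in
\cite[Theorem~3.4]{SAH}, and continuity alone would not suffice there. To
see this, take $\Ao(s,t)=s$ on $\R^2$, $\Qo_\al=\Po$, and
$\No(s,t)=(0,\abs s^\theta)$ with $0<\theta<2\mu/(2\mu+1)$. Let
$g_\al(\la)=1/\la$ for $\la\ge\al$ and $g_\al(\la)=0$ otherwise. For $x=0$,
$y^\delta=\delta$ and $\al\le1$, the reconstruction is
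$(\delta,\delta^\theta)$, so the error is at least $\delta^\theta$.

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence and rate theorems of \cite{SAH} from
elementary Hilbert space facts and the functional calculus that is needed
to state them. Convergence uses only the continuity of $\Lo$. The rates use
the Lipschitz continuity of $\Lo$, the relation $\Ao\circ\Lo=\Ao$ and
inequality \eqref{eq:key}, with each of the three filter bounds entering
once. Since the filter enters only through three operator norms, the same
proof covers any first step $\Go_\al\Ao^*$, learned or not, for which these
bounds can be verified.

\end{document}
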